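\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{Block Preconditioning of Phase-Field Crystal Equations of Any Order with Positive Mobility, up to the Critical Timestep}
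\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a block-diagonal preconditioner for the linearized mixed finite element systems of the Phase Field Crystal (PFC) equation and its analogues of any order $2n\ge4$. It consists of $n$ independent reaction--diffusion blocks, each of which may be replaced by a spectrally equivalent symmetric matrix. The analysis covers any conforming mesh, the non-linear term, and a variable mobility with bounds $0<m_0\le m_1$. Let $\tau_c\le\infty$ be the first timestep width at which the semi-implicit Euler matrix is singular. For the PFC equation and every $\tau<\tau_c$, MINRES reduces the residual by a factor $\varepsilon$ in
\[
O\Big((m_1/m_0)^{1/3}\sqrt{\tfrac{1+\tau m_1}{1-\tau/\tau_c}}\,\log\tfrac2\varepsilon\Big)
\]
steps. The constant depends only on a bound for the linearized potential and on the quality of the blocks. A bound of the same form holds for GMRES applied to Rosenbrock stages with a sufficiently small drift term. For the PFC equation with constant coefficients, below its mesh-independent critical timestep, we prove that the solver with exact blocks is worst-case optimal, up to an absolute factor, among methods built from constant-coefficient reaction--diffusion solves. We also determine the best possible convergence factor in that class.
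\end{abstract}

\section{Introduction}
The Phase Field Crystal (PFC) model \cite{Elder} describes a crystal by a periodic density that evolves on diffusive time scales. Its derivation from dynamic density functional theory leads to a density-dependent mobility \cite{Teeffelen}. The equation is of sixth order, and models for quasicrystals and more complex lattices are of still higher order \cite{LP,Mkhonta}. On general domains and surfaces it is natural to split these equations into second order equations and to use finite elements. Each timestep then requires the solution of a large indefinite linear system.

Praetorius and Voigt \cite{PV} proposed two block preconditioners for this system. They bounded the eigenvalues of approximations to an inner Schur complement, and studied the complete preconditioned operator by Fourier analysis. That analysis assumes constant mobility, a constant density in the non-linear term, a periodic or unbounded domain, and exact inner solves. Even then, the asymptotic convergence factors over all frequencies tend to one as $\tau\to0$, see Remark \ref{rem:PV}. Higher order models were raised as an open question in \cite{PV}. As reported in \cite{PSV}, constructions for an eighth order model and a Lifshitz--Petrich energy are discussed in the thesis \cite{Thesis}. The paper \cite{PSV} itself treats amplitude equations, again through the symbol of a simplified operator.

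More is known for fourth order problems \cite{BMN,Boyanova,FP}. The closest work to ours is that of Brenner, Diegel and Sung \cite{BDS}. They use block-diagonal MINRES for a convex splitting of the Cahn--Hilliard equation, and prove eigenvalue bounds for constant mobility and a frozen non-linear term. Jiang and Lu \cite{JL} obtain mesh-uniform convergence of an ADMM iteration for convex splitting schemes, including the PFC equation at a fixed timestep width. We are not aware of a convergence bound for the full matrix of \cite{PV} that is uniform in the mesh and for small timesteps, nor of a lower bound for its solvers.

In this paper we prove both. For an equation of order $2n$, a mobility $0<m_0\le m\le m_1$, and any $\tau$ below the first singular timestep width $\tau_c$, Theorem \ref{thm:main} bounds the number of MINRES steps by
\begin{equation}\label{eq:count}
C\,\kappa\,\Big(\frac{m_1}{m_0}\Big)^{\frac{n-1}{2n}}\sqrt{\frac{1+\tau m_1}{1-\tau/\tau_c}}\;\log\frac2\varepsilon .
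\end{equation}
Here $\kappa$ is the spectral equivalence constant of the inner solvers, and $C$ depends only on $n$ and a bound for the coefficients of the linearized energy. The threshold $\tau_c$ is that of the actual state. It is infinite at every local minimizer of the discrete energy, crystalline or not. Theorem \ref{thm:lower} is a lower bound for methods built from constant-coefficient reaction--diffusion solves. It shows, for the PFC equation, that neither square root in \eqref{eq:count} can be improved in this class. Theorem \ref{thm:product} gives a factorized variant for constant mobility, which attains the optimal convergence factor for constant coefficients.

The choice of blocks follows operator preconditioning \cite{MW,Zulehner}, and we use symbols as in \cite{PV}. The step that makes variable coefficients accessible is to shift the potential and construct two definite subspaces of the shifted matrix. The mobility has a favourable sign on one of them and does not act on the other.

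Sections \ref{sec:model} and \ref{sec:discrete} describe the model and its discretization. Section \ref{sec:precon} defines the preconditioner and states the main theorem. The Krylov estimates are derived in Section \ref{sec:krylov} and the spectral bounds in Section \ref{sec:spectral}. Section \ref{sec:optimal} concerns optimality, and Section \ref{sec:conclusion} concludes.

\section{Modelling}\label{sec:model}
Let $d\ge1$ and $n=d+1$, and let $g(x)=\sum_{k=1}^d g_kx^k$ be a real polynomial with $g_d=1$. We consider the energy and its conserved gradient flow
\[
F(\psi)=\int_\Omega\tfrac12\psi\,g(-\Delta)\psi+W(\psi)\,\mathrm dx,\qquad
\partial_t\psi=\nabla\cdot(m(\psi)\nabla\mu),\quad \mu=g(-\Delta)\psi+W'(\psi).
\]
The PFC equation is the case
\begin{equation}\label{eq:pfc}
d=2,\qquad g(x)=x^2-2x,\qquad W(\psi)=\tfrac14\psi^4+\tfrac{1+r}2\psi^2,
\end{equation}
with $m=\psi-\psi_{\min}$ (PFC1) or $m=1$ (PFC2). Up to normalization, the Lifshitz--Petrich model has this form with $d=4$, and an $l$-mode model with $d=2l$.

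We split the equation using $w_j=(-\Delta)^j\psi$ for $0\le j<d$ and $w_d=\mu$. The set $\Omega$ is a bounded connected Lipschitz domain or a compact connected surface. Where there is a boundary, all $w_j$ satisfy homogeneous Neumann or periodic conditions.

\section{Discrete equations}\label{sec:discrete}
Let $V_h\subset H^1(\Omega)$ be any finite-dimensional space that properly contains the constants. For the state $\psi^{\rm old}$ of the previous timestep, put $q=W''(\psi^{\rm old})$ and $m=m(\psi^{\rm old})$. Throughout, we only assume that these functions are measurable and that
\begin{equation}\label{eq:assume}
q_0\le q\le q_1,\qquad 0<m_0\le m\le m_1,\qquad \chi:=m_1/m_0 .
\end{equation}
Let $\bM$ and $\bK$ be the mass and stiffness matrices, and let $\bM_q$ and $\bK_m$ be their versions with weights $q$ and $m$. The linearized Euler step reads
\begin{align}
\bM w_0+\tau\bK_mw_d&=f_0,\label{eq:a}\\
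\bM w_j-\bK w_{j-1}&=f_j\qquad(1\le j<d),\label{eq:b}\\
\bM w_d-\bM_qw_0-\textstyle\sum_{k=1}^dg_k\bK w_{k-1}&=f_d.\label{eq:c}
\end{align}
Define a symmetric matrix $\bA$, with block indices $0,\dots,d$, by
\begin{equation}\label{eq:form}
\begin{split}
w^\top\bA w={}&w_0^\top\bM_qw_0-2w_0^\top\bM w_d-\tau w_d^\top\bK_mw_d\\
&+\sum_{k=1}^dg_k\Big(\sum_{i+j=k-1}w_i^\top\bK w_j-\sum_{\substack{i+j=k\\ i,j\ge1}}w_i^\top\bM w_j\Big).
\end{split}
\end{equation}
Rows $0$ and $d$ of $\bA w$ are the negatives of the left-hand sides of \eqref{eq:c} and \eqref{eq:a}. For $0<i<d$, row $i$ is $-\sum_{j=1}^{d-i}g_{i+j}(\bM w_j-\bK w_{j-1})$. Since $g_d=1$, the step is equivalent to a system $\bA w=\mathbf b$. For the PFC equation,
\[
\bA=\begin{bmatrix}\bM_q-2\bK&\bK&-\bM\\ \bK&-\bM&0\\-\bM&0&-\tau\bK_m\end{bmatrix},\qquad q=1+r+3(\psi^{\rm old})^2 .
\]
Up to signs and ordering, this is the full system matrix of \cite[Section 3]{PV}.

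Our statements do not depend on the basis of $V_h$. In the analysis we use an $L^2$-orthonormal one, so that $\bM=\bI$ and $\|\cdot\|$ is the $L^2$-norm. Inequalities between symmetric matrices are meant in the sense of quadratic forms. Let $V_0$ be the space of functions with mean zero, which is the range of $\bK$ and of $\bK_m$, and let $\Pi$ be the orthogonal projection onto $V_0$. The Hessian of the discrete energy and the Schur complement of the step are
\[
\bH=g(\bK)+\bM_q,\qquad \bS=\Pi\bH+(\tau\bK_m)^{-1}\quad\text{on }V_0 .
\]
The matrix $\bS$ is positive definite for small $\tau$ and strictly decreasing in $\tau$. We set
\[
\tau_c=\sup\{\tau>0:\bS>0\}\in(0,\infty].
\]
If $\tau_c$ is finite, $\bS$ is singular at $\tau=\tau_c$. We have $\tau_c=\infty$ exactly if $\bH\ge0$ on $V_0$, which holds at every local minimizer of the discrete energy under the mass constraint. Since $\bS\ge g(\bK)+q_0+(\tau m_1\bK)^{-1}$,
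\begin{equation}\label{eq:taustar}
\tau_c\ge\tau^\ast:=\sup\{\tau>0:\ 1+\tau m_1x(g(x)+q_0)>0\text{ for all }x\ge0\}.
\end{equation}
For the PFC equation with $m=1$ and constant density, $\tau^\ast$ is the critical width of \cite[Lemma 3]{PV}.

\subsection{Rosenbrock time-discretization}
In a Rosenbrock stage with diagonal coefficient $\gamma>0$, let $\tau$ denote $\gamma$ times the timestep width. The only other change is the additional drift term $\tau(w_0\mathbf v,\nabla\vartheta)_\Omega$ in the weak form of \eqref{eq:a}, where $\vartheta$ is the test function and $\mathbf v=m'(\psi^{\rm old})\nabla\mu^{\rm old}$, see \cite[Section 3.1]{PV}. The resulting matrix $\bA^R$ differs from $\bA$ only in block $(d,0)$. For constant mobility, $\bA^R=\bA$.

\section{Preconditioning the linear systems}\label{sec:precon}
Let $\Gamma$ be the smallest number $\ge1$ with $\|q\|_\infty\le\Gamma^d$ and $|g_k|\le\Gamma^{d-k}$ for $k<d$. Put
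\[
\theta_0=\frac1{(4n+1)\Gamma},\qquad \theta=\min\{\theta_0,(\tau m_0)^{1/n}\}.
\]
The lower order terms are measured by $\beta(t)=t^d\|q\|_\infty+\sum_{k<d}t^{d-k}|g_k|$. Summing a geometric series gives
\begin{equation}\label{eq:beta}
\beta(t)\le\frac1{4n}\le\frac18\qquad(0<t\le\theta_0).
\end{equation}
We propose the preconditioner $\bP=\diag(\bP_0,\dots,\bP_d)$ with
\begin{equation}\label{eq:P}
\bP_j=\theta^{2j-d}(\bM+\theta\bK)\quad(j<d),\qquad \bP_d=\theta^d\bM+\tau\bK_m .
\end{equation}
The $n$ blocks are independent, and no mass matrix has to be inverted. To allow for inexact solves, let $\hP$ be any symmetric matrix with
\begin{equation}\label{eq:kappa}
\bP\le\hP\le\kappa\bP .
\end{equation}
The constant $\kappa\ge1$ need not be close to one. Residuals $\mathbf r_k$ are measured in the norm $\|\mathbf r\|_\ast=(\mathbf r^\top\hP^{-1}\mathbf r)^{1/2}$. This is the norm minimized by preconditioned MINRES, and we use right-preconditioned GMRES in the same inner product.

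\begin{thm}\label{thm:main}
Assume \eqref{eq:assume} and \eqref{eq:kappa}. For every $\tau>0$, the matrix $\bA$ is non-singular if and only if $\bS$ is. In that case put
\[
\eta=\min\Big\{1,\frac{\theta^d}{\|\bS^{-1}\|}\Big\},\qquad \lambda_-=\frac1{4n\kappa},\qquad\lambda_+=\frac{\eta}{48n^2\kappa}.
\]
\begin{enumerate}
\item[(i)] All eigenvalues of $\hP^{-1}\bA$ satisfy $\lambda_+\le|\lambda|\le\frac98$. If $\tau<\tau_c$, then
\begin{equation}\label{eq:intervals}
\spec(\hP^{-1}\bA)\subset[-\tfrac98,-\lambda_-]\cup[\lambda_+,\tfrac98].
\end{equation}
\item[(ii)] If $\tau<\tau_c$, then
\begin{equation}\label{eq:eta}
\frac1\eta\le4\chi^{d/n}\,\frac{\max\{1,\tau m_1\theta_0^{-n}\}}{1-\tau/\tau_c},
\end{equation}
and MINRES satisfies
\[
\|\mathbf r_k\|_\ast\le2\exp\Big(-\frac{(k-1)\sqrt\eta}{17n^{3/2}\kappa}\Big)\|\mathbf r_0\|_\ast .
\]
\item[(iii)] If $\tau<\tau_c$ and $(\tau\theta^d/m_0)^{1/2}\|\mathbf v\|_\infty\le\lambda_+/12$, then GMRES for $\bA^R$ satisfies
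\[
\|\mathbf r_k\|_\ast\le5\exp\Big(-\frac{k\sqrt\eta}{111n^{3/2}\kappa}\Big)\|\mathbf r_0\|_\ast .
\]
\item[(iv)] Let $m_0=m_1$, $\tau m_0\le\theta_0^n$, $\hP=\bP$ and $s_n=\sin\frac\pi{2n}$. Then $s_n-\beta(\theta)\le|\lambda|\le1+\beta(\theta)$, and MINRES satisfies
\[
\|\mathbf r_{2j}\|_\ast\le2\Big(\frac{1-s_n+2\beta(\theta)}{1+s_n}\Big)^j\|\mathbf r_0\|_\ast .
\]
\end{enumerate}
\end{thm}

Part (ii) gives \eqref{eq:count} with $C=C(n,\Gamma)$. For the PFC equation with fixed bounds on the coefficients, the left-hand side of the condition in (iii) is $O(\tau^{5/6})$ as $\tau\to0$, while $\lambda_+$ stays bounded below. In the same limit, the bound on the condition number in (iv) tends to $2$.

\begin{rem}
Suppose that the matrices are sparse and the blocks \eqref{eq:P} have uniform preconditioners of linear cost. See \cite{OR} for multigrid results of this type. Then one cycle per block and iteration suffices, and the total work is linear in $\dim V_h$. The quality of a particular inner solver for $\bP_d$ may depend on $\chi$, and this enters through $\kappa$.
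\end{rem}

\begin{rem}
Replacing $\theta$ in \eqref{eq:P} by $t\theta$, with $t\ge1$, gives a matrix between $t^{-d}\bP$ and $t^d\bP$. Hence \eqref{eq:count} also holds for the simpler choice $\min\{1,(\tau m_0)^{1/n}\}$, with another constant $C(n,\Gamma)$.
\end{rem}

\section{Convergence analysis of the Krylov-subspace method}\label{sec:krylov}
For $T=\hP^{-1/2}\bA\hP^{-1/2}$ we have $\|\mathbf r_k\|_\ast\le e_k(T)\|\mathbf r_0\|_\ast$, where
\[
e_k(T)=\min\{\|\phi(T)\|:\ \deg\phi\le k,\ \phi(0)=1\}.
\]
The same holds for $\bA^R$. Only one of the intervals in \eqref{eq:intervals} approaches the origin as $\eta\to0$, and this produces the rate $\sqrt\eta$.

The first estimate below is classical \cite{Greenbaum}. For the second we use the theorem of Crouzeix and Palencia \cite{CP}: for every square matrix $X$ and polynomial $\phi$, the norm $\|\phi(X)\|$ is at most $1+\sqrt2$ times the maximum of $|\phi|$ on the numerical range of $X$.

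\begin{lem}\label{lem:krylov}
Let $T$ be symmetric with spectrum in $[-\frac98,-\lambda_-]\cup[\lambda_+,\frac98]$, where $0<\lambda_+\le\lambda_-\le\frac18$. Let $\xi_0=\lambda_-\lambda_+$ and $\|D\|\le\lambda_+/12$. Then
\[
e_k(T)\le2\exp\Big(-(k-1)\sqrt{\tfrac{32}{45}\xi_0}\Big),\qquad e_k(T+D)\le5\exp\Big(-\tfrac k8\sqrt{\xi_0}\Big).
\]
\end{lem}

\begin{proof}
Put $c=(\lambda_--\lambda_+)/2$ and $j=\lfloor k/2\rfloor$. The polynomial $(\lambda+c)^2-c^2$ vanishes at zero and maps both intervals into $[\xi_0,\frac{45}{32}]$. Composing it with the normalized Chebyshev polynomial of degree $j$ for that interval gives the first estimate.

Let $X=(T+D+c)^2-c^2$, and let $u$ be a complex unit vector. Then $u^\ast Xu=\xi+e$ with
\[
\xi=\|(T+c)u\|^2-c^2\in[\xi_0,\tfrac{45}{32}],\qquad |e|\le2\|D\|\sqrt{\xi+c^2}+\|D\|^2 .
\]
Since $\xi+c^2\le\xi(1+c^2/\xi_0)\le\xi\lambda_-/\lambda_+$, we get $|e|\le\frac{25}{144}\sqrt{\xi_0\xi}$. With $x=\xi-\xi_0\ge0$, this implies $|e|\le\frac14\sqrt{\xi_0\max\{x,\xi_0\}}$. The principal square root satisfies
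\[
|\sqrt{x+e}-\sqrt x|\le\min\{\sqrt{|e|},\,|e|/\sqrt x\},
\]
so $|\im\sqrt{x+e}|\le\frac12\sqrt{\xi_0}$.

Set $s(\zeta)=\frac13\sqrt{\zeta-\xi_0}$ and $s_0=\frac13\sqrt{\xi_0}\le\frac1{24}$. On the numerical range of $X$ we have $|s|\le\frac12$ and $|\im s|\le s_0/2$. The derivative of $\arccos$ is bounded by $2/\sqrt3$ on $|s|\le\frac12$, so $|\im\arccos s|\le s_0/\sqrt3$.

The Chebyshev polynomial $C_{2j}$ is even. Therefore $\phi(\zeta)=C_{2j}(s(\zeta))/C_{2j}(\mathrm is_0)$ is a polynomial of degree $j$ with $\phi(0)=1$. On the numerical range,
\[
|\phi|\le\frac{\exp(2js_0/\sqrt3)}{\cosh(2j\operatorname{arsinh}s_0)}\le2\exp\big(-2js_0(0.99-1/\sqrt3)\big)\le2\exp\big(-\tfrac{2j}8\sqrt{\xi_0}\big).
\]
The second estimate follows from $2j\ge k-1$ and $2(1+\sqrt2)\exp(\frac1{64})<5$.
\end{proof}

\section{Spectral analysis of the preconditioner}\label{sec:spectral}
In this section we use the variables $u_j=\theta^{j-d/2}w_j$ and keep the names $\bA$, $\bP$, $\hP$ for the congruent matrices. Put $\bL=\theta\bK$. Let $J_l$ be the $l\times l$ matrix with ones on the antidiagonal and zeros elsewhere, and define the symbol
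\[
\cA_0(y)=y\,\diag(J_d,-1)-J_n .
\]
Then \eqref{eq:form} and \eqref{eq:P} become
\begin{equation}\label{eq:split}
\bA=\cA_0(\bL)-\bE+\mathbf R,\qquad\bP=\bP^0+\bE,\qquad\bP^0=\diag(\bI+\bL,\dots,\bI+\bL).
\end{equation}
The only non-zero block of $\bE$ is $\tau\theta^{-d}\bK_m-\theta\bK$, in position $(d,d)$. Since $\theta^n\le\tau m_0$, we have $\bE\ge0$. The remainder is
\[
u^\top\mathbf Ru=\theta^du_0^\top\bM_qu_0+\sum_{k<d}\theta^{d-k}g_k\Big(\sum_{i+j=k-1}u_i^\top\bL u_j-\sum_{\substack{i+j=k\\i,j\ge1}}u_i^\top u_j\Big).
\]
By the Cauchy--Schwarz inequality, each bracket is at most $u^\top\bP^0u$ in modulus. Hence
\begin{equation}\label{eq:R}
\pm\mathbf R\le\beta(\theta)\bP^0\le\tfrac1{4n}\bP^0 .
\end{equation}
The matrix $\bE$ can be arbitrarily large and need not commute with $\bL$.

\subsection{The symbol and a shifted matrix}
Let $\mathbf e_0,\dots,\mathbf e_d$ be the unit vectors of $\mathbb R^n$. Put $\cA_1(y)=\cA_0(y)+\mathbf e_0\mathbf e_0^\top$, and let $\cA_1'(y)$ be its leading $d\times d$ submatrix.

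\begin{lem}\label{lem:symbol}
Let $y\ge0$. The eigenvalues of $\cA_0(y)/(1+y)$ have modulus in $[s_n,1]$. Those of $\cA_1(y)/(1+y)$ and of $\cA_1'(y)/(1+y)$ have modulus at least $\frac1{2n}$. The matrices $\cA_1(y)$ and $\cA_1'(y)$ have the same number $\nu$ of positive eigenvalues, and $\nu$ does not depend on $y$.
\end{lem}

\begin{proof}
Let $U_l(u_0,\dots,u_{l-1})=(-u_{l-1},u_0,\dots,u_{l-2})$. This matrix is orthogonal and $U_l^l=-I$. Its eigenvalues are therefore of the form $\mathrm e^{\mathrm i\alpha}$ with $\pi/l\le|\alpha|\le\pi$. Direct multiplication gives
\[
J_n\cA_0(y)=yU_n-I,\qquad J_d\cA_1'(y)=yI-U_d^\top .
\]
We have $|1-y\mathrm e^{\mathrm i\alpha}|^2=(1+y)^2\sin^2\frac\alpha2+(1-y)^2\cos^2\frac\alpha2$ and $\sin\frac\pi{2l}\ge\frac1l$. This proves the bounds for $\cA_0$ and $\cA_1'$.

The vector $v=\cA_0(y)^{-1}\mathbf e_0$ equals $(y,y^2,\dots,y^d,-1)^\top/(1+y^n)$. Thus $v_0\ge0$ and
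\[
(1+y)|v|^2=\frac{1+y+\dots+y^{n-1}}{1+y^n}\le n .
\]
From $\cA_1^{-1}=\cA_0^{-1}-vv^\top/(1+v_0)$ we obtain $(1+y)\|\cA_1(y)^{-1}\|\le2n$.

Both $\cA_1$ and $\cA_1'$ are non-singular on $[0,\infty)$, so their inertias are constant. At $y=0$ they are, up to ordering, the direct sums of $-J_{d-1}$ with $\left[\begin{smallmatrix}1&-1\\-1&0\end{smallmatrix}\right]$ and with $[1]$, respectively. Each of these two blocks has exactly one positive eigenvalue.
\end{proof}

Let $\bG u=u_0$ and $\bA_1=\bA+\bG^\top\bG$. This is the system matrix with $q$ replaced by $q+\theta^{-d}$.

\begin{lem}\label{lem:shift}
For every $\tau>0$, the matrix $\bA_1$ is non-singular and $\|\bP^{1/2}\bA_1^{-1}\bP^{1/2}\|\le4n$.
\end{lem}

\begin{proof}
We have $\bA_1=\cA_1(\bL)-\bE+\mathbf R$. Diagonalize $\bL$ and apply Lemma \ref{lem:symbol} to each eigenvalue. The negative eigenspaces of $\cA_1$ give a space $U^-$ of dimension $(n-\nu)\dim V_h$ on which $\cA_1(\bL)\le-\frac1{2n}\bP^0$. By \eqref{eq:R} and $\bE\ge0$,
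\[
\bA_1\le-\tfrac1{4n}\bP^0-\bE\le-\tfrac1{4n}\bP\qquad\text{on }U^- .
\]
The positive eigenspaces of $\cA_1'$ give a space $U^+\subset\{u_d=0\}$ of dimension $\nu\dim V_h$ on which $\cA_1(\bL)\ge\frac1{2n}\bP^0$. There $\bE$ vanishes, so $\bA_1\ge\frac1{4n}\bP$ on $U^+$. The two dimensions add up to the size of $\bA_1$. By the min--max principle, $\bP^{-1}\bA_1$ has no eigenvalue in $(-\frac1{4n},\frac1{4n})$.
\end{proof}

\subsection{Critical timestep width}
\begin{lem}\label{lem:eta}
The estimate \eqref{eq:eta} holds for every $\tau<\tau_c$.
\end{lem}

\begin{proof}
We work on $V_0$. Put $\tilde\tau=\tau m_1/(1-\tau/\tau_c)$. Since $\Pi\bH+\tau_c^{-1}\bK_m^{-1}\ge0$,
\[
\bS\ge(\tau^{-1}-\tau_c^{-1})\bK_m^{-1}\ge(\tilde\tau\bK)^{-1}.
\]
Let $x_0=\max\{\theta_0^{-1},(\tau m_1)^{-1/n}\}$. By \eqref{eq:beta}, $\|q\|_\infty+\sum_{k<d}|g_k|x^k\le\frac18\max\{x,x_0\}^d$ for $x\ge0$. Hence
\[
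2\bS\ge2\Pi\bH\ge\bK^d-\tfrac14x_0^d .
\]
Put $t=1/(\tilde\tau x_0^n)\le1$. Distinguishing $x\le x_0$ and $x\ge x_0$ shows that $1/(\tilde\tau x)+tx^d\ge tx_0^d$. Therefore
\[
3\bS\ge\bS+2t\bS\ge(\tilde\tau\bK)^{-1}+t\bK^d-\tfrac14tx_0^d\ge\tfrac34tx_0^d ,
\]
that is, $\|\bS^{-1}\|\le4\tilde\tau x_0$. Since $\theta^{-1}\le\chi^{1/n}x_0$, we get $\theta^{-d}\|\bS^{-1}\|\le4\chi^{d/n}\tilde\tau x_0^n$. This is the right-hand side of \eqref{eq:eta}, which is also larger than one.
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We first compute $\bZ=\bG\bA_1^{-1}\bG^\top$. Let $\bA_1u=\bG^\top f$. Rows $d-1,\dots,1$ give $u_j=\bL^ju_0$ for $j<d$. Rows $0$ and $d$ then read
\[
(\theta^d\bH+\bI)u_0-u_d=f,\qquad u_0=-\tau\theta^{-d}\bK_mu_d .
\]
Thus $u_0\in V_0$ and $(\theta^d\bS+\bI)u_0=\Pi f$. By Lemma \ref{lem:shift} a solution exists for every $f$. So $\theta^d\bS+\bI$ is invertible, and $\bZ=(\theta^d\bS+\bI)^{-1}\Pi$.

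Since $\det\bA=\det\bA_1\det(\bI-\bZ)$, the matrix $\bA$ is non-singular exactly if $\bS$ is. In that case $(\bI-\bZ)^{-1}=\bI+\theta^{-d}\bS^{-1}\Pi$, and the Woodbury formula gives
\begin{equation}\label{eq:woodbury}
\bA^{-1}=\bA_1^{-1}+\bA_1^{-1}\bG^\top\big(\bI+\theta^{-d}\bS^{-1}\Pi\big)\bG\bA_1^{-1}.
\end{equation}

(i) We have $\|\bG\bP^{-1/2}\|\le1$, and the middle factor in \eqref{eq:woodbury} has norm at most $2/\eta$. Lemma \ref{lem:shift} and \eqref{eq:kappa} give
\[
\pm\bA^{-1}\le\Big(4n+\frac{32n^2}\eta\Big)\bP^{-1}\le\lambda_+^{-1}\hP^{-1}.
\]
If $\tau<\tau_c$, the second term of \eqref{eq:woodbury} is positive semidefinite. Then
\[
\bA^{-1}\ge\bA_1^{-1}\ge-4n\bP^{-1}\ge-\lambda_-^{-1}\hP^{-1}.
\]
Finally, \eqref{eq:split}, \eqref{eq:R} and Lemma \ref{lem:symbol} give $\pm\bA\le\frac98\bP^0+\bE\le\frac98\hP$. These three inequalities are the asserted eigenvalue bounds.

(ii) Combine (i) with Lemmas \ref{lem:krylov} and \ref{lem:eta}. Here $\xi_0=\eta/(192n^3\kappa^2)$, and $192\cdot\frac{45}{32}=270<17^2$.

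(iii) In the original variables, the drift term satisfies
\[
\tau|(w_0\mathbf v,\nabla w_d')_\Omega|\le\frac{\tau\|\mathbf v\|_\infty}{\sqrt{m_0}}\|w_0\|\,\|\sqrt m\nabla w_d'\|\le\Big(\frac{\tau\theta^d}{m_0}\Big)^{1/2}\|\mathbf v\|_\infty\|w\|_{\bP}\|w'\|_{\bP}.
\]
Since $\bP\le\hP$, the matrix $D=\hP^{-1/2}(\bA^R-\bA)\hP^{-1/2}$ has norm at most $\lambda_+/12$. Apply Lemma \ref{lem:krylov} and $8\sqrt{192}<111$.

(iv) Here $\bE=0$, so the eigenvalue bounds follow from Lemma \ref{lem:symbol} and \eqref{eq:R}. The Chebyshev polynomial of degree $j$ in $\lambda^2$ gives the residual bound.
\end{proof}

\begin{rem}\label{rem:PV}
For the PFC equation with $m=1$ and constant $q$, the non-trivial eigenvalues of the two preconditioned symbols in \cite[Section 6.1]{PV} factor as
\[
\frac{1+\tau(x^3-2x^2+qx)}{(1+\tau^{1/2}x)(1-2\tau^{1/2}x+\tau^{1/2}x^2)}\qquad\text{and}\qquad
\frac{1+\tau(x^3-2x^2+qx)}{(1+\tau^{1/2}x)(1+\tau^{1/4}x)^2},
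\]
where $x$ is the squared wave number. Both equal $1$ at $x=0$, and $(2+o(1))\tau^{1/6}$ at $x=\tau^{-1/3}$ as $\tau\to0$. Their ranges contain the interval between these values, so their asymptotic convergence factors are at least $1-O(\tau^{1/12})$. The loss occurs on meshes that resolve the length $\tau^{1/6}$. The bounds of Theorem \ref{thm:main} are uniform in this limit.
\end{rem}

\section{The optimal convergence factor}\label{sec:optimal}
\subsection{A lower bound}
In this subsection $m=m_0=m_1$ and $q=q_0=q_1$ are constant, $\tau<\tau^\ast$, and $\hP=\bP$. The scalar symbol of the step is
\begin{equation}\label{eq:p}
p(x)=1+\tau mx(g(x)+q).
\end{equation}

A \emph{method with $N$ rounds} starts from the $n$ components of $\mathbf b$. It generates further vectors by linear combinations, by at most $N'$ multiplications with $\bK$, and by $N$ rounds of solves. In one round it chooses $s\ge0$ and applies $(\bI+s\bK)^{-1}$ to any number of vectors generated before that round. The components of its output are among the generated vectors. All shifts and coefficients may depend on the data in an arbitrary way. Since $\bM=\bI$ in our basis, mass matrix solves are free.

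This class includes Krylov methods with zero initial guess and exact inner solves. An application of $\bP$ takes at most two rounds, and only one in the setting of Theorem \ref{thm:main}(iv). An application of the preconditioner $\bP_{\rm CH}$ of \cite{PV} takes three.

\begin{thm}\label{thm:lower}
Suppose that $p$ has a root $z=b\,\mathrm e^{\mathrm i\alpha}$ with $b>0$ and $0<\alpha<\pi$. Put
\begin{equation}\label{eq:rho}
\sigma=\sin\frac\alpha2,\qquad\rho=\sqrt{\frac{1-\sigma}{1+\sigma}} .
\end{equation}
For all $N$, $N'$ and $0<c<1$, there are a space of linear elements on a uniform mesh of an interval and a right-hand side $\mathbf b\neq0$ such that the output $\tilde w$ of every method with $N$ rounds satisfies
\[
\|\mathbf b-\bA\tilde w\|_\ast\ge c\,n^{-1/2}\rho^N\|\mathbf b\|_\ast .
\]
Likewise, there are such a space and a right-hand side for which the solution has $w_0\ne0$ and every output satisfies $\|w_0-\tilde w_0\|\ge c\rho^N\|w_0\|$.
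\end{thm}

The proof uses a mean-value form of the Bernstein--Walsh inequality for rational functions \cite{Walsh}.

\begin{lem}\label{lem:poisson}
There is a probability measure $\omega$ with a positive density on $(0,\infty)$, for which $\log|Q|$ is integrable for every polynomial $Q\neq0$, and such that
\[
\int\log|R|\,\mathrm d\omega\ge\log|R(z)|+N\log\rho
\]
for every rational function $R\ne0$ whose denominator has degree at most $N$ and zeros only in $(-\infty,0]$.
\end{lem}

\begin{proof}
Let $\zeta=\sqrt b\,\mathrm e^{\mathrm i\alpha/2}$. Let $\omega$ be the image of the Poisson measure $\pi^{-1}\im\zeta\,|k-\zeta|^{-2}\mathrm dk$ on $\mathbb R$ under $k\mapsto k^2$. The Poisson mean of $\log|k-\xi|$ is $\log|\zeta-\xi|$ if $\im\xi\le0$. Otherwise it is $\log|\zeta-\bar\xi|\ge\log|\zeta-\xi|$. Hence $\int\log|Q|\,\mathrm d\omega\ge\log|Q(z)|$ for the numerator $Q$ of $R$. For a factor $x+t^2$ of the denominator, with $t\ge0$,
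\[
\int\log(x+t^2)\,\mathrm d\omega=2\log|\zeta+\mathrm it|=\log|z+t^2|-\log\frac{|\zeta-\mathrm it|}{|\zeta+\mathrm it|}.
\]
Since $2t\sqrt b\le b+t^2$,
\[
\frac{|\zeta-\mathrm it|^2}{|\zeta+\mathrm it|^2}=\frac{b+t^2-2t\sqrt b\,\sigma}{b+t^2+2t\sqrt b\,\sigma}\ge\rho^2 .
\]
Summing over the factors proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\bA=\cA(\bK)$ and $\bP_i=\pi_i(\bK)$, where $\cA$ and $\pi_i$ are affine and independent of the mesh. The vector $\ell=(1,z,\dots,z^{d-1},g(z)+q)^\top$ satisfies $\cA(z)\ell=0$, and so $\ell^\top\cA(z)=0$. Put $c_i=\exp\int\log\pi_i\,\mathrm d\omega$, and choose $j$ such that $c_j|\ell_j|^2$ is maximal.

Let $R=(R_0,\dots,R_d)^\top$ be rational with denominators as in Lemma \ref{lem:poisson}, and suppose that $\ell^\top R(z)=\ell_j$. Jensen's inequality, Lemma \ref{lem:poisson} and the Cauchy--Schwarz inequality give
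\begin{equation}\label{eq:jensen}
\int\sum_i|R_i|^2\frac{\pi_j}{\pi_i}\,\mathrm d\omega\ge\rho^{2N}\sum_i|R_i(z)|^2\frac{c_j}{c_i}\ge\rho^{2N}\frac{c_j|\ell_j|^2}{\sum_ic_i|\ell_i|^2}\ge\frac{\rho^{2N}}n .
\end{equation}

For linear elements of size $h$ on $[0,l]$, the eigenvalues of $\bK$ are $6h^{-2}(1-\cos\varphi)/(2+\cos\varphi)$ with $\varphi\in\{0,\pi h/l,\dots,\pi\}$. For $h=1/l$ and integers $l\to\infty$, they become dense in $[0,\infty)$. We can therefore choose unit vectors $v_l$ whose spectral measures $\omega_l$ converge weakly to $\omega$.

Let $\mathbf b$ have the single non-zero component $f=\pi_j(\bK)^{1/2}v_l$, in position $j$. Then $\|\mathbf b\|_\ast=1$. Every output has the form $Q(\bK)f$, with a vector $Q$ of rational functions whose common denominator is a product of $N$ factors $1+sx$, $s\ge0$. The residual is $R(\bK)f$ with $R=\mathbf e_j-\cA Q$, so that $\ell^\top R(z)=\ell_j$. Its squared norm is the left-hand side of \eqref{eq:jensen} with $\omega_l$ in place of $\omega$.

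Suppose that for each $l$ some output has squared residual norm less than $c^2\rho^{2N}/n$. Normalize the factors of the denominator to $1-t+tx$ with $t\in[0,1]$. The numerators of $R$ have degree at most $N+N'+1$ and are bounded in $L^2(\omega_l|_{[1,2]})$. The Gram matrices of the monomials in these spaces converge to a positive definite matrix, so the coefficients of the numerators are bounded. Along a subsequence, $R$ therefore converges at $z$ and locally uniformly on $(0,\infty)$. The limit is admissible in \eqref{eq:jensen}. By weak convergence, its integral over each compact subinterval of $(0,\infty)$ is at most $c^2\rho^{2N}/n$. This contradicts \eqref{eq:jensen}.

For the second assertion take $f_0=p(\bK)v_l$ and $f_1=\dots=f_d=0$ in \eqref{eq:a}--\eqref{eq:c}. Then $w_0=v_l$, and the error is $R(\bK)v_l$ with a scalar function $R=1-pQ$. Since $R(z)=1$, Jensen's inequality and Lemma \ref{lem:poisson} give $\int|R|^2\mathrm d\omega\ge\rho^{2N}$. The same limit argument applies.
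\end{proof}

For the PFC equation with $\tau<\tau^\ast$, the cubic $p$ has no root in $[0,\infty)$, and its roots add up to $2$. Hence it has one negative root $-a$ and a pair of non-real roots $z,\bar z$. For real $x$, comparison of coefficients gives
\begin{equation}\label{eq:roots}
p(x)=\tau m(x+a)|x-z|^2,\quad 2b\cos\alpha=2+a,\quad q=b^2-2ab\cos\alpha,\quad\tau m\,ab^2=1 .
\end{equation}

\begin{cor}\label{cor:optimal}
Let the coefficients be constant and $\tau<\tau^\ast$.
\begin{enumerate}
\item[(i)] For the PFC equation and $0<\varepsilon\le\frac14$, the least number of rounds that guarantees a residual reduction by $\varepsilon$, for all spaces and right-hand sides, lies between two absolute positive multiples of $\sigma^{-1}\log(1/\varepsilon)$. MINRES with $\bP$ attains this order. If $q\le1$, then $\sigma^{-2}\ge2\tau m/(1-\tau/\tau^\ast)$.
\item[(ii)] For every order and fixed coefficients, the factor per round in Theorem \ref{thm:main}(iv) and the factor $\rho$ of Theorem \ref{thm:lower}, for a suitable root, have the same limit $\sqrt{(1-s_n)/(1+s_n)}$ as $\tau\to0$. For the PFC equation this limit is $1/\sqrt3$.
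\end{enumerate}
\end{cor}

\begin{proof}
(i) By \eqref{eq:roots} we have $\alpha<\pi/2$, $b>1$, $a<2b$ and $|q|\le3b^2$. In particular $\sigma^2<\frac12$, and $\log(1/\rho)=\operatorname{artanh}\sigma\le2\sigma$. Theorem \ref{thm:lower} with $c=\sqrt3/2$ shows that at least $(2\sigma)^{-1}\log(1/(2\varepsilon))$ rounds are needed.

Conversely, $\Gamma\le2b$ and $\tau m\ge1/(2b^3)$, so $\theta\ge1/(26b)$. The symbol of $\bS$ satisfies
\begin{equation}\label{eq:Slower}
\frac{p(x)}{\tau mx}\ge|x-z|^2\ge b^2\sin^2\alpha\ge2b^2\sigma^2\qquad(x>0).
\end{equation}
Thus $\eta\ge\sigma^2/338$, and Theorem \ref{thm:main}(ii) gives the upper bound.

If $q\le1$, the minimum of $x(g(x)+q)$ on $[0,\infty)$ equals $-1/(\tau^\ast m)$. It is attained at $x_\ast=(2+\sqrt{4-3q})/3\ge1$. Inserting $p(x_\ast)=1-\tau/\tau^\ast$ into \eqref{eq:Slower} proves the last claim.

(ii) As $\tau\to0$, the coefficients of $p(y/\theta)$ converge to those of $1+y^n$. So $p$ has a root whose argument tends to $\pi/n$. Moreover $\beta(\theta)\to0$.
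\end{proof}

Taking $q<1$ shows that the factor $(1-\tau/\tau_c)^{-1/2}$ in \eqref{eq:count} is necessary for these methods. Taking $q=1$, where $\tau^\ast=\infty$, shows the same for the factor $\sqrt{1+\tau m_1}$.

\subsection{A factorized variant for constant mobility}
With exact inner solves, the factor $\rho$ can be reached for every $\tau<\tau^\ast$. We use the matching of a quadratic by a square from \cite{PW} and \cite[Lemma 2]{PV}, see also \cite{AK}. We take the shifts from the roots \eqref{eq:roots}.

Consider the PFC equation with $m=1$ and variable $q$. Eliminating $w_1$ and $w_2$ gives $(\bI+\tau\bK\bH)w_0=f$. The mean of $w_0$ equals that of $f$. After it is subtracted, a system with matrix $\tau\bK\bS$ on $V_0$ remains.

\begin{thm}\label{thm:product}
Consider \eqref{eq:pfc} with $m_0=m_1=1$ and $\tau<\tau^\ast$. Define $a,b,\sigma,\rho$ by \eqref{eq:rho} and \eqref{eq:roots} for the constant $q_0$, and let $\mathbf B=(\bI+\bK/a)(\bI+\bK/b)^2$. Then, on $V_0$,
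\[
\spec(\mathbf B^{-1}\tau\bK\bS)\subset\Big[\sigma^2,\ 1+\frac{\max\{0,\,q_1-q_0-2ab\}}{b^2}\Big],
\]
and this operator is self-adjoint in the $\bS$-inner product. If $q=q_0$, there is a method with $2j+1$ rounds of one solve each that achieves $\|w_0-\tilde w_0\|\le2\rho^{2j}\|w_0\|$. For constant coefficients, the optimal worst-case asymptotic convergence factor per solve is thus exactly $\rho$.
\end{thm}

\begin{proof}
The operator equals $\widehat\bS^{-1}\bS$ with $\widehat\bS=(\bK+a)(\bK+b)^2\bK^{-1}>0$, which gives the self-adjointness. Let $p$ be the symbol \eqref{eq:p} for $q_0$, and put $\bS_0=p(\bK)(\tau\bK)^{-1}$. Then $\bS_0\le\bS\le\bS_0+q_1-q_0$. The symbol of $\widehat\bS^{-1}\bS_0$ is
\[
\phi(x)=\frac{|x-z|^2}{(x+b)^2}=1-\frac{2bx(1+\cos\alpha)}{(x+b)^2}\in[\sigma^2,1],
\]
which proves the lower bound. Since $\cos\alpha>0$,
\[
\phi(x)+\frac{(q_1-q_0)x}{(x+a)(x+b)^2}\le1+\frac{(q_1-q_0-2ab)x}{(x+a)(x+b)^2},
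\]
which proves the upper bound.

If $q=q_0$, one solve with $\bI+\bK/a$ reduces $p(\bK)w_0=f$ to a system with matrix $b^{-2}(\bK-z)(\bK-\bar z)$. Precondition it with $(\bI+\bK/b)^2$, which gives $\phi(\bK)$. After $j$ Chebyshev steps, the error is reduced by a factor of at most $2((1-\sigma)/(1+\sigma))^j=2\rho^{2j}$. Optimality follows from Theorem \ref{thm:lower}.
\end{proof}

\begin{rem}
For the parameters $\tau=0.1$ and $r=-0.35$ of \cite{PV}, take $q_0=1+r$. Then $a\approx1.582$, $b\approx2.514$ and $\sigma^2\approx0.1437$. For every mesh and every state with $|\psi^{\rm old}|\le1.6$, the spectrum in Theorem \ref{thm:product} lies in $[0.143,1]$. The convergence factor per iteration, with three solves, is therefore below $0.46$. For $\bP_{\rm CH}$, the range $0.45$--$0.55$ was estimated in \cite{PV} with frozen coefficients. As $\tau\to0$ with $q_0,q_1$ fixed, the interval in Theorem \ref{thm:product} tends to $[\frac14,1]$, in contrast to Remark \ref{rem:PV}.
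\end{rem}

\section{Conclusion and outlook}\label{sec:conclusion}
One reaction--diffusion block per field is enough to precondition the linearized Euler systems of PFC models of any order with positive mobility. The convergence bound holds for the assembled matrix, with inexact blocks, for every timestep width below the first singular one. For the PFC equation with constant coefficients and $\tau<\tau^\ast$, it has optimal order in the class of methods of Section \ref{sec:optimal}.

Several questions remain. We have not treated a vanishing mobility or a large Rosenbrock drift, and we do not claim that the exponent of $\chi$ is optimal. The constants in Theorem \ref{thm:main}(i)--(iii) were not optimized, and we report no numerical experiments. The run time relative to the preconditioners of \cite{PV} at moderate timestep widths therefore remains to be measured.

\begin{thebibliography}{99}
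\bibitem{AK} O.~Axelsson and A.~Kucherov, \emph{Real valued iterative methods for solving complex symmetric linear systems}, Numer. Linear Algebra Appl., 7 (2000), pp.~197--218.
\bibitem{BMN} E.~B\"ansch, P.~Morin and R.~H. Nochetto, \emph{Preconditioning a class of fourth order problems by operator splitting}, Numer. Math., 118 (2011), pp.~197--228.
\bibitem{Boyanova} P.~Boyanova, M.~Do-Quang and M.~Neytcheva, \emph{Efficient preconditioners for large scale binary Cahn--Hilliard models}, Comput. Methods Appl. Math., 12 (2012), pp.~1--22.
\bibitem{BDS} S.~C. Brenner, A.~E. Diegel and L.-Y. Sung, \emph{A robust solver for a mixed finite element method for the Cahn--Hilliard equation}, arXiv:1709.04003.
\bibitem{CP} M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38 (2017), pp.~649--655.
\bibitem{Elder} K.~R. Elder, M.~Katakowski, M.~Haataja and M.~Grant, \emph{Modeling elasticity in crystal growth}, Phys. Rev. Lett., 88 (2002), 245701.
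\bibitem{FP} P.~E. Farrell and J.~W. Pearson, \emph{A preconditioner for the Ohta--Kawasaki equation}, arXiv:1603.04570.
\bibitem{Greenbaum} A.~Greenbaum, \emph{Iterative Methods for Solving Linear Systems}, SIAM, Philadelphia, 1997.
\bibitem{JL} P.~Jiang and T.~Lu, \emph{Mesh-uniform linear convergence of a secant-based ADMM for convex splitting schemes of gradient flows}, arXiv:2611.38635.
\bibitem{LP} R.~Lifshitz and D.~M. Petrich, \emph{Theoretical model for Faraday waves with multiple-frequency forcing}, Phys. Rev. Lett., 79 (1997), pp.~1261--1264.
\bibitem{MW} K.-A. Mardal and R.~Winther, \emph{Preconditioning discretizations of systems of partial differential equations}, Numer. Linear Algebra Appl., 18 (2011), pp.~1--40.
\bibitem{Mkhonta} S.~K. Mkhonta, K.~R. Elder and Z.-F. Huang, \emph{Exploring the complex world of two-dimensional ordering with three modes}, Phys. Rev. Lett., 111 (2013), 035501.
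\bibitem{OR} M.~A. Olshanskii and A.~Reusken, \emph{On the convergence of a multigrid method for linear reaction-diffusion problems}, Computing, 65 (2000), pp.~193--202.
\bibitem{PW} J.~W. Pearson and A.~J. Wathen, \emph{A new approximation of the Schur complement in preconditioners for PDE-constrained optimization}, Numer. Linear Algebra Appl., 19 (2012), pp.~816--829.
\bibitem{Thesis} S.~Praetorius, \emph{Efficient Solvers for the Phase-Field Crystal Equation}, doctoral thesis, Technische Universit\"at Dresden, 2015.
\bibitem{PSV} S.~Praetorius, M.~Salvalaglio and A.~Voigt, \emph{An efficient numerical framework for the amplitude expansion of the phase-field crystal model}, Modelling Simul. Mater. Sci. Eng., 27 (2019), 044004.
\bibitem{PV} S.~Praetorius and A.~Voigt, \emph{Development and analysis of a block-preconditioner for the phase-field crystal equation}, SIAM J. Sci. Comput., 37 (2015), pp.~B425--B451. Numbering as in arXiv:1501.06852.
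\bibitem{Teeffelen} S.~van Teeffelen, R.~Backofen, A.~Voigt and H.~L\"owen, \emph{Derivation of the phase-field-crystal model for colloidal solidification}, Phys. Rev. E, 79 (2009), 051404.
\bibitem{Walsh} J.~L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}, Amer. Math. Soc. Colloq. Publ. 20, 1935.
\bibitem{Zulehner} W.~Zulehner, \emph{Nonstandard norms and robust estimates for saddle point problems}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~536--560.
\end{thebibliography}
\end{document}
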